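\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\ind}{\mathbf 1}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\allowdisplaybreaks

\begin{document}
\begin{center}
{\bf\Large The Value of Unlabeled Curves for Classifying Separated Clusters under Sparse, Moderate and Dense Designs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
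The guarantees of Tan, Jian and Zang (2026) for semi-supervised classification of noisy curves need the number $J$ of measurements per curve to grow polynomially in the pooled sample size $n$. They asked whether unlabeled curves can be useful with fewer measurements. We answer this question for two separated classes of smooth curves, under a minimal mass condition, a constant rate of label noise, and Gaussian errors of known variance. With $n_\ell$ labels and any $J$ above a constant, the minimax excess risk over the best rule based on the $J$ measurements is
\[
\exp\big\{-\Theta\big(\min[n_\ell,\ J+\log n_\ell+V]\big)\big\},\qquad
V=\min\Big\{\frac{\log n}{\log(2+J^{-1}\log n)},\ \Lambda\Big\}.
\]
Here $\Lambda=\infty$ on an equispaced grid. Under the uniform random design, $\Lambda=J\log J$ in general, and $\Lambda=J^2+J\log\log n$ if the curves lie on an unknown manifold with reach and local mass bounded below. Hence unlabeled curves can change the order of the exponent only when $J=o(\log n)$. For bounded $J$, enough of them reduce the number of labels needed for excess risk $\varepsilon$ from $\varepsilon^{-\Theta(1)}$ to $\Theta\{\log(1/\varepsilon)\}$, on a grid or on a manifold. Under the random design this reduction is impossible if the manifold assumption is dropped.
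\end{abstract}

\section{Introduction}\label{sc_intro}

In many studies a curve is recorded only at a few time points, and each record carries an error. Such a curve cannot be reconstructed accurately by itself, so methods for sparse functional data pool information over subjects \citep{James2001,Yao2005}. For supervised classification, the effect of discrete sampling on minimax rates has recently been studied by \citet{Wang2026}.

Less is known when most curves have no label. An early method is due to \citet{Kawano2011}. \citet{TJZ2026} combine the cluster assumption with the assumption that the curves lie on a $d$-dimensional manifold \citep{Chen2012}. They smooth each of the $n$ curves from its $J$ measurements, estimate Fermat distances between the smoothed curves, and apply a nearest-neighbor rule. Smoothing errors accumulate along paths, and their risk bound requires $J$ to grow faster than $n^{2/d}$. They close by asking whether some other approach can profit from unlabeled curves when the design is sparse or moderate.

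Upper bounds for a particular method cannot settle this. To show that unlabeled data help, one needs a lower bound for all supervised rules \citep{Singh2008,Gopfert2019}. To show that they do not, one needs a lower bound for all semi-supervised rules. We obtain both, with matching upper bounds. In our model the curves have two bounded derivatives and the errors are Gaussian with known variance. The two classes occupy separated sets that satisfy a minimal mass condition, labels are flipped at a constant rate, and $J$ exceeds a constant determined by the model. Our contributions are the following.
\begin{itemize}
\item We determine the minimax excess risk, up to constant factors in the exponent, jointly in $J$, $n$ and the labeled sample size $n_\ell$. We do so for equispaced and uniform random designs, with and without the manifold assumption.

\item We locate the designs for which unlabeled curves matter. When $J$ is of order $\log n$ or larger, they change the exponent by at most a constant factor. When $J$ is bounded, every supervised rule has a worst-case excess risk that is polynomial in $n_\ell$ at best, while on a grid or a manifold enough unlabeled curves make it exponentially small.

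\item We quantify the manifold assumption. On a grid it does not affect the order of the exponent. Under the random design, the contribution of unlabeled curves to the exponent is capped at order $J\log J$ without it, and at order $J^2+J\log\log n$ with it.
\end{itemize}

The exponential value of labels goes back to \citet{Castelli1995}, who assume that an identifiable mixture is known exactly. \citet{Rigollet2007}, \citet{Dan2018} and \citet{TZ2026} give nonparametric results for directly observed vectors. \citet{Loustau2015} treat supervised classification with errors in variables. The closest rate is that of \citet{Aragam2023}. They show that learning the components of a univariate mixture of two Gaussian convolutions on well-separated intervals takes $(1/\varepsilon)^{\Theta\{\log\log(1/\varepsilon)\}}$ observations. For bounded $J$ on a grid, our term $\log n/\log\log n$ is the counterpart of their rate. To our knowledge, the dependence on $J$ and both caps for the random design are new.

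Our proofs use the familiar pairing of polynomial approximation with moment matching in Gaussian models \citep{Lepski1999,Wu2020}. The additional difficulty is that the random time points of a new curve may all fall where the two classes look alike. The Bayes rule then depends on the joint law of the class and of $J$ values that do not reveal the class. An unlabeled curve offers only $J$ values, and some of them must be spent on finding its class. The caps measure how well the missing information can be recovered from marginals of lower order.

Section~\ref{sc_MM} describes the model, Section~\ref{sc_est} the classifier, and Section~\ref{sc_theo} the results. Section~\ref{sc_dis} discusses their limits. All proofs are in the Supplementary Material that follows it.

\section{Model and Methodology}\label{sc_MM}

\subsection{Model and Data}

Let $\cX$ be the set of $x\in C^2[0,1]$ such that $x$, $x'$ and $x''$ are bounded in absolute value by $B$. Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent draws from a law $P$ on $\cX\times\{-1,1\}$ with first marginal $P_X$. We observe $Z_i=(T_{ij},\tilde X_{ij})_{j=1}^J$ for every $i$, where
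\[
\tilde X_{ij}=X_i(T_{ij})+\epsilon_{ij},
\]
and we observe $Y_i$ only for $i\le n_\ell$. Throughout, $3\le n_\ell\le n$. The errors are independent $N(0,1)$ variables; any other known variance reduces to this case by rescaling. Under the \emph{fixed design}, $T_{ij}=j/J$. Under the \emph{random design}, the $T_{ij}$ are independent and uniform on $[0,1]$. The errors, the design points and the pairs $(X_i,Y_i)$ are mutually independent.

A new subject is measured in the same way, so a classifier is a function $h(Z)\in\{-1,1\}$. Its excess risk, and the minimax excess risk over a class $\cP$, are
\[
\cE_P(h)=P\{Y\ne h(Z)\}-\inf_{h'}P\{Y\neq h'(Z)\},\qquad
\cE^*(\cP)=\inf_{\hat h}\sup_{P\in\cP}E_n\{\cE_P(\hat h)\}.
\]
Here $\hat h$ is trained on the pooled sample and $E_n$ averages over that sample. The supervised problem is the case $n=n_\ell$. We compare with the best function of $Z$ because, for bounded $J$, no classifier can in general approach the best function of $X$.

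\subsection{Cluster and Manifold Assumptions}

Fix $\gamma,\kappa,\tau>0$, $\beta_0\in(0,1]$ and an integer $d\ge1$, and put $\rho=\gamma/20$. We write $\|\cdot\|_2$ for the norm of $\mathcal L^2([0,1])$.

\paragraph{Assumption A}
\begin{itemize}
\item[(A1)] $P_X$ is concentrated on a set $S=S_+\cup S_-\subset\cX$, where $\|x-x'\|_\infty\ge\gamma$ for all $x\in S_+$ and $x'\in S_-$. Either set may be empty. We put $g=\pm1$ on $S_\pm$.
\item[(A2)] $P(\|X-x\|_\infty\le\rho)\ge\kappa$ for every $x\in S$.
\item[(A3)] $E(Y\mid X)=\beta g(X)$ for some constant $\beta\in[\beta_0,1]$.
\end{itemize}
Each class may consist of several clusters of arbitrary shape. By (A3), the label is the class of the cluster, flipped with an unknown probability $(1-\beta)/2$.

\paragraph{Assumption B}
\begin{itemize}
\item[(B1)] $S\subset\cM\subset\cX$, where $\cM$ is a compact smooth $d$-dimensional submanifold of $\mathcal L^2([0,1])$ without boundary. For all $x,x'\in\cM$, the $\mathcal L^2$ distance from $x'-x$ to the tangent space at $x$ is at most $\|x'-x\|_2^2/(2\tau)$.
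\item[(B2)] $P(\|X-x\|_2\le r)\ge\kappa r^d$ for all $x\in S$ and $0<r\le1$.
\end{itemize}
The inequality in (B1) is the condition of \citet{Federer1959} for reach at least $\tau$. The manifold is unknown.

Let $\cP_A$ be the class of laws satisfying Assumption A, and $\cP_{AB}$ the class satisfying both assumptions. \citet{TJZ2026} allow mass between the clusters and a varying rate of label noise, which Assumption A excludes. Theorem~\ref{theo_relax} examines both restrictions.

The positive constants $c$, $C$ and $J_0$ depend only on $B,\gamma,\kappa,\beta_0$ and, under Assumption B, on $d$ and $\tau$. They never depend on $J$, $n$ or $n_\ell$. The values of $c$ and $C$ may change from line to line.

\subsection{The Bayes Classifier and Moments}

Let $E_0$ denote expectation over $Z$ when the curve is zero. For a signed measure $\mu$ on $\cX$, with total variation norm $\|\mu\|$, define
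\[
\cK\mu(t,z)=\int\prod_{j=1}^J\exp\{z_jx(t_j)-x(t_j)^2/2\}\,\mu(dx).
\]
Then $\cK P_X$ is the likelihood ratio of $Z$ against pure noise. With $\lambda_P(dx)=E(Y\mid X=x)P_X(dx)$, we have $P\{Y\ne h(Z)\}=\{1-E_0(h\,\cK\lambda_P)\}/2$. Hence, for every $h$ and $\mu$,
\begin{align}\label{eq_excess}
\cE_P(h)=E_0\big(|\cK\lambda_P|\,\ind\{h\,\cK\lambda_P<0\}\big),\qquad
\cE_P(\sign\cK\mu)\le E_0|\cK(\lambda_P-\mu)|,
\end{align}
where $\sign 0=1$.

Let $\phi_q$ be the Hermite polynomials, orthonormal for $N(0,1)$, and let $f_q(y)=y^q/\sqrt{q!}$. Then $E\phi_q(y+\epsilon)=f_q(y)$ and $e^{zy-y^2/2}=\sum_qf_q(y)\phi_q(z)$. For a multi-index $\bq=(q_1,\ldots,q_J)$, write $|\bq|=\sum_jq_j$, $\bq!=\prod_jq_j!$ and $f_{\bq,t}(x)=\prod_jf_{q_j}\{x(t_j)\}$. It follows that
\begin{align}\label{eq_hermite}
\cK\mu(t,z)=\sum_{\bq}\Big(\int f_{\bq,t}\,d\mu\Big)\prod_{j=1}^J\phi_{q_j}(z_j).
\end{align}
Under (A3) the Bayes classifier is therefore determined by the moments of $gP_X$, while unlabeled data estimate the moments of $P_X$. We use the labels to locate the classes roughly, and we fit the moments on the pooled sample. No individual curve needs to be reconstructed accurately.

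\section{Estimation}\label{sc_est}

Let $\cP$ be $\cP_A$ or $\cP_{AB}$. Put $L=\log n$ and
\begin{align}\label{eq_rate}
H=\frac{L}{\log(2+L/J)},\qquad V=\min(H,\Lambda),\qquad \Psi=\min(n_\ell,\ J+\log n_\ell+V),
\end{align}
where
\[
\Lambda=\begin{cases}
\infty&\text{for $\cP_A$ or $\cP_{AB}$ under the fixed design},\\
J\log J&\text{for $\cP_A$ under the random design},\\
J^2+J\log L&\text{for $\cP_{AB}$ under the random design}.
\end{cases}
\]

\subsection{Locating the Classes}\label{sc_locate}

Fix a constant integer $m\ge B/\rho$. Under Assumption B, take it large enough for Lemma~\ref{lem_sampling} below. We assume $J\ge8m$. Define the bins $I_i=((i-1)/m,i/m]$ and the vector $u(x)=\{x(i/m)\}_{i=1}^m$. Distances in $\mathbb R^m$ are measured in the maximum norm.

Let $\cU$ be a finite $\rho$-net of $[-B,B]^m$. For each $u\in\cU$, choose a continuous $\psi_u:\mathbb R^m\to[0,1]$ that equals one within distance $3\rho$ of $u$ and zero beyond distance $4\rho$. Approximate it on $[-B,B]^m$, with error at most $\beta_0\kappa/8$, by a real trigonometric polynomial. Divide each term of this polynomial by the characteristic function of $N(0,I)$ at the frequency of that term. The result is a bounded function $\psi_u^\sharp$ with
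\[
|E\psi_u^\sharp(y+\epsilon)-\psi_u(y)|\le\beta_0\kappa/8,\qquad y\in[-B,B]^m,\quad\epsilon\sim N(0,I).
\]
Under the fixed design, let $W_u(Z)$ be $\psi_u^\sharp$ evaluated at the first measurement in each bin. Under the random design, let
\[
W_u(Z)=m^m\,\ind\{T_1\in I_1,\ldots,T_m\in I_m\}\,\psi_u^\sharp(\tilde X_1,\ldots,\tilde X_m).
\]
Define
\[
\hat s_u=\frac1{n_\ell}\sum_{i=1}^{n_\ell}Y_iW_u(Z_i),\qquad
\hat\cU_\pm=\{u\in\cU:\pm\hat s_u\ge\beta_0\kappa/2\},
\]
and let $A_\pm$ be the closed $3\rho$-neighborhood of $\hat\cU_\pm$. We call a law in $\cP$ \emph{compatible} if, for both signs, $u(x)$ is within $\rho$ of $\hat\cU_\pm$ for every $x$ in its set $S_\pm$.

\subsection{Moment Estimation}

Let $\omega_0=1$ and $\omega_p(t)=\sqrt2\cos(\pi pt)$ for $p\ge1$. Under the random design, define for multi-indices $\bp$ and $\bq$
\begin{align*}
\alpha_{\bp\bq}(\mu)&=\int\prod_{j=1}^J\Big[\int_0^1\omega_{p_j}(s)f_{q_j}\{x(s)\}\,ds\Big]\mu(dx),\\
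\hat\alpha_{\bp\bq}&=\frac1n\sum_{i=1}^n\prod_{j=1}^J\omega_{p_j}(T_{ij})\phi_{q_j}(\tilde X_{ij}).
\end{align*}
Under the fixed design, keep only $\bp=0$ and replace the $j$th bracket by $f_{q_j}\{x(j/J)\}$. In both cases $\hat\alpha$ is unbiased for $\alpha(P_X)$. Multiplying the $i$th summand by $Y_i$ and averaging over $i\le n_\ell$ gives an unbiased estimator $\hat\alpha^Y$ of $\alpha(\lambda_P)$. We use the norms
\[
\|\alpha\|_{(s)}^2=\sum_{\bp,\bq}w_{\bp\bq}^{2s}\alpha_{\bp\bq}^2,\qquad w_{\bp\bq}=\prod_{j=1}^J(1+p_j)2^{q_j}.
\]

\subsection{Semi-supervised Classification}\label{sc_class}

We consider three classifiers.
\begin{itemize}
\item $\hat h_1(Z)=1$ if every bin contains a design point and the vector of the $m$ bin averages of the measurements lies in $A_+$. Otherwise $\hat h_1(Z)=-1$.
\item $\hat h_2=\sign\cK\hat\lambda$, where $\hat\lambda$ minimizes $\|\alpha(\mu)-\hat\alpha^Y\|_{(-1)}$ over $\|\mu\|\le1$.
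\item $\hat h_3=\sign\cK\lambda_{\hat P}$, where $\hat P$ minimizes $\|\alpha(P'_X)-\hat\alpha\|_{(-1)}$ over compatible $P'\in\cP$. If no law is compatible, $\hat h_3=1$.
\end{itemize}
The minima need only be attained to within $n^{-1/2}$. The arrays lie in a separable Hilbert space and $(\hat\cU_+,\hat\cU_-)$ takes finitely many values, so the minimizers can be chosen measurably from countable dense subsets.

For a large constant $C_*$, our classifier $\hat h$ is $\hat h_1$ if $\max(\log n_\ell,V)\le C_*J$. Otherwise it is $\hat h_2$ if $\log n_\ell\ge V$, and $\hat h_3$ if $\log n_\ell<V$.

\section{Theoretical Results}\label{sc_theo}

\begin{theo}\label{theo_upper}
Let $\cP$ be $\cP_A$ or $\cP_{AB}$, under either design, and let $\Psi$ be given by \eqref{eq_rate}. There are constants $c,C,J_0$ such that, for all $J\ge J_0$ and $n\ge n_\ell\ge3$,
\[
\sup_{P\in\cP}E_n\{\cE_P(\hat h)\}\le C\exp(-c\Psi).
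\]
\end{theo}

Theorem~\ref{theo_upper} is proved in Section~\ref{sc_A}. It imposes no relation between $J$ and $n$. A converse requires the class to be rich enough. We call the parameters \emph{nonrestrictive} if $\gamma$ and $\tau$ are below a positive threshold depending on $B$ and $d$, and $\kappa$ is below one depending on $B$, $d$ and $\gamma$. For $\cP_A$, take $d=1$ in this definition.

\begin{theo}\label{theo_lower}
In the setting of Theorem~\ref{theo_upper}, suppose that the parameters are nonrestrictive. There are constants $C,J_0$ such that, for all $J\ge J_0$ and $n\ge n_\ell\ge3$,
\[
\cE^*(\cP)\ge\exp(-C\Psi).
\]
\end{theo}

The proof, in Section~\ref{sc_B}, uses only noiseless labels, infinitely differentiable curves and, for $\cP_{AB}$, connected manifolds.

Since $H\le L/\log2$, the case $n=n_\ell$ of the two theorems shows that the supervised exponent has order
\[
\Psi_0=\min(n_\ell,\ J+\log n_\ell).
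\]
Thus $V$ is what the unlabeled sample contributes. Its first component $H$ is the degree of the polynomials in bin averages whose means can be estimated from $n$ curves. Its second component $\Lambda$ reflects the use of some measurements to find the class of a curve. Table~\ref{tb} shows the four regimes that result for a manifold under the random design.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Sampling rate & Order of $J+V$\\
\midrule
$J_0\le J\lesssim\log\log n$ & $J\log\log n$\\
$\log\log n\lesssim J\lesssim(\log n/\log\log n)^{1/2}$ & $J^2$\\
$(\log n/\log\log n)^{1/2}\lesssim J\lesssim\log n$ & $\log n/\log(2+J^{-1}\log n)$\\
$J\gtrsim\log n$ & $J$\\
\bottomrule
\end{tabular}
\caption{Regimes for $\cP_{AB}$ under the random design.}\label{tb}
\end{table}

The following consequences are read off from \eqref{eq_rate}.

\begin{coro}\label{coro}
Suppose that the parameters are nonrestrictive and $J\ge J_0$.
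\begin{itemize}
\item[(i)] \emph{Sparse design.} Fix $J$ and let $n_\ell\to\infty$. The supervised minimax excess risk is $n_\ell^{-\Theta(1)}$. Under the fixed design, and for $\cP_{AB}$ under the random design, $\inf_n\cE^*(\cP)=\exp\{-\Theta(n_\ell)\}$. For $\cP_A$ under the random design, $\inf_n\cE^*(\cP)=n_\ell^{-\Theta(1)}$.
\item[(ii)] \emph{Moderate design.} Let $J=\lceil\log n_\ell\rceil$ and $n=n_\ell^a$ for a fixed integer $a\ge1$. For both classes and both designs, $\cE^*(\cP)=n_\ell^{-\Theta\{a/\log(2+a)\}}$ as $n_\ell\to\infty$, with implied constants free of $a$. The supervised case is $a=1$.
\item[(iii)] \emph{Dense design.} If $J\gtrsim\log n$, then $\Psi\asymp\Psi_0$.
\end{itemize}
In general, $\Psi/\Psi_0\to\infty$ if and only if $J+\log n_\ell=o\{\min(n_\ell,V)\}$.
\end{coro}

Parts (i) and (ii) give a positive answer, within our model, to the question of \citet{TJZ2026}. The sampling rates that their theory requires fall under part (iii). The reason for the contrast is simple. A densely observed curve reveals its cluster, and rough knowledge of the clusters then suffices. A sparsely observed curve could have come from either class, so the Bayes rule depends on how mass is distributed within the clusters. Unlabeled curves provide that information.

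The last result shows what happens when Assumption A is relaxed.

\begin{theo}\label{theo_relax}
Let $\cP$ be $\cP_A$ or $\cP_{AB}$, under either design, with $J\ge J_0$ and $n\ge n_\ell\ge3$.
\begin{itemize}
\item[(i)] For $0<\eta\le1$, let $\cP^\eta$ consist of the laws on $\cX\times\{-1,1\}$ within total variation distance $\eta$ of a member of $\cP$. Then $\cE^*(\cP^\eta)\le C\exp(-c\Psi)+C\eta^c$.
\item[(ii)] Suppose that $\beta_0<1$ and the parameters are nonrestrictive. If (A3) is weakened to $g(X)E(Y\mid X)\ge\beta_0$, then the minimax excess risk lies between $\exp(-C\Psi_0)$ and $C\exp(-c\Psi_0)$, whatever the value of $n$.
\end{itemize}
\end{theo}

See Section~\ref{sc_C} for the proof. Part (i) permits a low-density region of mass $\eta$ between the clusters, with arbitrary labels. Part (ii) shows that a margin condition on the labels cannot replace (A3): under it, unlabeled curves never change the order of the exponent.

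\section{Discussion}\label{sc_dis}

For separated clusters of noisy curves, a growing sampling rate is not needed for unlabeled data to be useful. Their effect on the order of the exponent is confined to $J=o(\log n)$. The gain can be expensive, however. For bounded $J$ under the random design, the error due to the unlabeled sample decays only as a power of $\log n$, even on a manifold.

Our results have several limits. They determine exponents only up to constant factors, so Corollary~\ref{coro}(iii) does not exclude gains of practical size under dense designs, such as those reported by \citet{TJZ2026} for stellar spectra. We have not determined the smallest admissible $J_0$. The rates rely on Gaussian errors of known variance, and the caps $\Lambda$ rely on new curves having as many measurements as training curves. Finally, our classifier uses the parameters of the class and solves an infinite-dimensional fitting problem. An adaptive and computationally efficient version remains to be found.

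\appendix
\bigskip
\begin{center}{\bf\Large Supplementary Material}\end{center}

\section{Proof of Theorem~\ref{theo_upper}}\label{sc_A}

Since $\sqrt{q!}$ grows faster than any exponential,
\begin{align}\label{eq_triv}
|f_q|+|f_q'|\le C4^{-q}\ \text{ on }[-B,B],\qquad |f_{\bq,t}|\le C^J4^{-|\bq|}\ \text{ on }\cX.
\end{align}
Define
\[
N(\mu)=\sup_{\bq,t}\Big|\int f_{\bq,t}\,d\mu\Big|,
\]
where $t$ ranges over $[0,1]^J$ under the random design and equals the grid under the fixed design.

\subsection{Four Lemmas}

\begin{lemm}\label{lem_locate}
Assume (A1), (A2) and $g(X)E(Y\mid X)\ge\beta_0$. With probability at least $1-Ce^{-cn_\ell}$, the true law is compatible and $\dist(A_+,A_-)\ge2\rho$. On this event, $\cE_P(\hat h_1)\le Ce^{-cJ}$.
\end{lemm}

\begin{proof}
If $t_i\in I_i$ for all $i\le m$, then $x(t)=\{x(t_i)\}_{i=1}^m$ is within $B/m\le\rho$ of $u(x)$. In particular, $\dist\{u(S_+),u(S_-)\}\ge\gamma-2\rho=18\rho$.

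Let $s_u=\int\psi_u\{x(t)\}\lambda_P(dx)$, evaluated at the selected grid points under the fixed design, and averaged over $t\in\prod_iI_i$ under the random design. Then $|E\hat s_u-s_u|\le\beta_0\kappa/8$. By Hoeffding's inequality, $\max_u|\hat s_u-s_u|<\beta_0\kappa/2$ with probability at least $1-Ce^{-cn_\ell}$. We work on this event.

Only curves with $u(x)$ within $5\rho$ of $u$ contribute to $s_u$, and they all belong to one class. Let $x\in S_\pm$ and let $u\in\cU$ be within $\rho$ of $u(x)$. Every $x'$ with $\|x'-x\|_\infty\le\rho$ has $\psi_u\{x'(t)\}=1$. Hence $\pm s_u\ge\beta_0\kappa$ and $u\in\hat\cU_\pm$, which proves compatibility. Conversely, $u\in\hat\cU_\pm$ implies $\pm s_u>0$, so $u$ is within $5\rho$ of $u(S_\pm)$. Therefore $\dist(\hat\cU_+,\hat\cU_-)\ge8\rho$ and $\dist(A_+,A_-)\ge2\rho$.

For a new curve, with probability at least $1-Ce^{-cJ}$, every bin contains at least $J/(2m)$ design points and every bin average of the errors is at most $\rho$ in absolute value. The vector of bin averages then lies in $A_{g(X)}$, so $\hat h_1(Z)=g(X)$. No function of $Z$ has smaller risk than $g(X)$, and the last claim follows.
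\end{proof}

\begin{lemm}\label{lem_moment}
If $\|\mu\|\le2$, then
\[
N(\mu)\le C^J\|\alpha(\mu)\|_{(-1)}^{1/8},\qquad E_0|\cK\mu|\le C^JN(\mu)^{1/2}.
\]
For every law $P$ on $\cX\times\{-1,1\}$,
\[
E_n\|\hat\alpha-\alpha(P_X)\|_{(-1)}^2\le C^J/n,\qquad E_n\|\hat\alpha^Y-\alpha(\lambda_P)\|_{(-1)}^2\le C^J/n_\ell.
\]
\end{lemm}

\begin{proof}
For $F\in C^1[0,1]$, integration by parts and Bessel's inequality give $\sum_p(1+p)^2(\int F\omega_p)^2\le C(\|F\|_2^2+\|F'\|_2^2)$. When $\mu$ is a unit point mass, $\|\alpha(\mu)\|_{(1)}^2$ is a product of $J$ factors, each at most $C$ by this inequality and \eqref{eq_triv}. By Minkowski's inequality, $\|\alpha(\mu)\|_{(1)}\le C^J$ whenever $\|\mu\|\le2$.

Since $\sum w_{\bp\bq}^{-3/2}\le C^J$, the Cauchy--Schwarz and H\"older inequalities yield
\[
\sum_{\bp,\bq}|\alpha_{\bp\bq}(\mu)|\le C^J\|\alpha(\mu)\|_{(3/4)}\le C^J\|\alpha(\mu)\|_{(1)}^{7/8}\|\alpha(\mu)\|_{(-1)}^{1/8}.
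\]
Under the random design, the $\alpha_{\bp\bq}(\mu)$ are the cosine coefficients of the continuous function $t\mapsto\int f_{\bq,t}\,d\mu$. Thus $N(\mu)\le2^{J/2}\sum|\alpha_{\bp\bq}(\mu)|$, which also holds under the fixed design. This proves the first bound. By \eqref{eq_hermite} and \eqref{eq_triv}, $E_0(\cK\mu)^2\le N(\mu)\sum_\bq2C^J4^{-|\bq|}$, which proves the second.

The addition formula for Hermite polynomials gives
\[
E\phi_q(y+\epsilon)^2=\sum_{i=0}^q\binom qi\frac{y^{2i}}{i!}\le2^qe^{B^2},\qquad |y|\le B.
\]
So one summand of $\hat\alpha$ or $\hat\alpha^Y$ has expected squared $\|\cdot\|_{(-1)}$ norm at most $\{2e^{B^2}\sum_{p,q}(1+p)^{-2}2^{-q}\}^J\le C^J$. The last two bounds follow by independence.
\end{proof}

The next lemma is a version, for point evaluations, of the fact that finitely many linear measurements embed a compact manifold stably; compare \citet{Baraniuk2009}.

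\begin{lemm}\label{lem_sampling}
Under Assumption B, if $m$ exceeds a constant depending on $B$ and $\tau$, then
\[
\|x-x'\|_\infty\le2\max_{i\le m}|x(i/m)-x'(i/m)|,\qquad x,x'\in\cM.
\]
Moreover, $P(\|X-x\|_\infty\le\delta)\ge c\delta^{2d}$ for $x\in S$ and $0<\delta\le1+B$.
\end{lemm}

\begin{proof}
Suppose that $w$ is bounded by $A$ and $A$-Lipschitz. Then $|w|\ge\|w\|_\infty/2$ on an interval of length $\|w\|_\infty/(2A)$, so
\begin{align}\label{eq_interp}
\|w\|_\infty^3\le8A\|w\|_2^2.
\end{align}
Together with (B2), this gives the second claim.

For the first, let $\delta=\|x'-x\|_2>0$ and $w=(x'-x)/\delta$. Let $v$ be the projection of $w$ on the tangent space at $x$, so that $\|v\|_2\le1$ and $\|w-v\|_2\le\delta/(2\tau)$. The geodesic $(x_s)_{s\ge0}$ starting from $x$ with velocity $v$ exists for all $s$. Its acceleration is normal to $\cM$, and has norm at most $1/\tau$ by (B1). Hence $w_s=(x_s-x)/s$ satisfies $\|w_s-v\|_2\le s/(2\tau)$. It is also bounded by $2B/s$ and $(2B/s)$-Lipschitz.

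Now \eqref{eq_interp} gives $\|w-w_\delta\|_\infty\le C\delta^{1/3}$ and $\|w_s-w_{2s}\|_\infty\le Cs^{1/3}$. Summing, we get $\|w-w_s\|_\infty\le Cs^{1/3}$ for $s=2^i\delta$, $i\ge0$. Choose $s_0$ with $Cs_0^{1/3}\le1/8$. Then $w$ is uniformly within $1/8$ of a $(4B/s_0)$-Lipschitz function: take $w$ itself if $\delta>s_0$, and otherwise $w_s$ with $s=2^i\delta\in(s_0/2,s_0]$. For $m\ge16B/s_0$, the oscillation of $w$ on each bin is therefore at most $1/2$. Since $\|w\|_\infty\ge1$, we obtain $\max_i|w(i/m)|\ge\|w\|_\infty/2$.
\end{proof}

The \emph{weight} of a polynomial is the sum of the absolute values of its coefficients. We use the following standard properties of tensor Bernstein polynomials. Let $G$ be a function on $[-B,B]^m$ or $[-B,B]^{m+1}$ whose supremum and Lipschitz constant are at most $C$. Its Bernstein polynomial of degree $K$ in each variable has weight at most $C^K$. On the cube, it takes values in $[\min G,\max G]$ and differs from $G$ by at most $CK^{-1/2}$.

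\begin{lemm}\label{lem_poly}
Suppose that $\dist(A_+,A_-)\ge2\rho$. For every integer $k\ge0$ there is a polynomial $p_k$ of degree at most $k$ and weight at most $C^{k+1}$ such that $|p_k|\le1$ on $[-B,B]^m$ and $|p_k\mp1|\le Ce^{-ck}$ on $A_\pm\cap[-B,B]^m$.
\end{lemm}

\begin{proof}
Let $b$ be a Bernstein polynomial, of total degree at most a constant $k_0$, that approximates $\{1-\dist(\cdot,A_+)/(2\rho)\}_+$ to within $1/3$. With $l=\lfloor k/k_0\rfloor$, take
\[
p_k=2\sum_{i>l/2}\binom li b^i(1-b)^{l-i}-1.
\]
The error bound is Hoeffding's inequality for the binomial law.
\end{proof}

\subsection{From Unlabeled to Labeled Moments}

\begin{prop}\label{prop}
Suppose that $J\ge J_0$ and $\dist(A_+,A_-)\ge2\rho$. Let $P,P'\in\cP$ be compatible, with sets $S$ and $S'$, so that their class functions define a single function $g$ on $S\cup S'$. Put $\nu=P_X-P'_X$. If $N(\nu)\le C_0^Je^{-L/32}$ for a constant $C_0$, then $N(g\nu)\le C^Je^{-cV}$.
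\end{prop}

\begin{proof}
For a polynomial $F(y)=\sum_\bq a_\bq y^\bq$ in $J$ variables, let $\|F\|_*=\sum_\bq|a_\bq|\sqrt{\bq!}$. For every $t$ allowed in the definition of $N$,
\begin{align}\label{eq_cost}
\Big|\int F\{x(t_1),\ldots,x(t_J)\}\,\nu(dx)\Big|\le C_0^Je^{-L/32}\|F\|_*.
\end{align}
Since $(q+q')!\le2^{q+q'}q!\,q'!$, we also have $\|FG\|_*\le2^{(\deg F+\deg G)/2}\|F\|_*\|G\|_*$.

\medskip\noindent
\emph{Step 1: well-spread time points.} Let $r=\lfloor J/(8m)\rfloor$, and suppose that every bin contains at least $r$ of the $t_j$. We claim that, for all $\bq$,
\begin{align}\label{eq_spread}
\Big|\int gf_{\bq,t}\,d\nu\Big|\le C^J2^{-|\bq|}e^{-cH}.
\end{align}
It suffices to prove this without the factor $2^{-|\bq|}$, and then take the geometric mean with the bound from \eqref{eq_triv}. Put $k=\lfloor c_1H\rfloor$, with $c_1\le1$ to be chosen. If $|\bq|>k$, then \eqref{eq_triv} is enough, so let $|\bq|\le k$.

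Let $\bar y_i$ be the average of $r$ variables $y_j$ with $t_j\in I_i$, and let $\bar y=(\bar y_1,\ldots,\bar y_m)$. When $y_j=x(t_j)$ with $x\in S\cup S'$, the vector $\bar y$ lies in $A_{g(x)}$. Replacing $g$ by $p_k(\bar y)$ therefore changes the integral by at most $C^Je^{-ck}$.

If $\mathbf Q$ is multinomial with $l$ trials and $r$ equally likely cells, then
\[
\|\bar y_i^{\,l}\|_*^2=\big(E\sqrt{\mathbf Q!}\big)^2\le E(\mathbf Q!)=\binom{l+r-1}{l}\frac{l!}{r^l}\le(1+l/r)^l.
\]
Different bins use disjoint variables. Since $k\le2L$ and $r\ge J/(16m)$, it follows that
\[
\Big\|\frac{y^\bq}{\sqrt{\bq!}}\,p_k(\bar y)\Big\|_*\le2^kC^{k+1}(1+k/r)^{k/2}\le C\exp\{Ck\log(2+L/J)\}\le Ce^{Cc_1L},
\]
with $C$ free of $c_1$. Choose $c_1$ so that $Cc_1\le1/64$. Then \eqref{eq_cost} proves \eqref{eq_spread}.

The grid is well spread, so the proof is complete for the fixed design. From now on the design is random. We record a consequence of \eqref{eq_spread}.
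\begin{itemize}
\item[$(\star)$] Take a list of at most $7J/8$ arbitrary time points. Let $F$ be a product of factors $f_q\{x(s)\}$, with at most two factors for each entry $s$ of the list. Then $|\int gF\,d\nu|\le C^Je^{-cH}$.
\end{itemize}
Indeed, $f_qf_{q'}=\binom{q+q'}{q}^{1/2}f_{q+q'}$. So $F=af_{\bq,t}$, where $0<a\le2^{|\bq|/2}$ and at least $J/8$ entries of $\bq$ vanish. The time points of those entries can be chosen freely, and we place $r$ of them in each bin.

It remains to bound $\int gf_{\bq,t}\,d\nu$ for arbitrary $\bq$ and $t$, which we now fix.

\medskip\noindent
\emph{Step 2: the exponent $J\log J$.} Order the time points increasingly and let $l=\lfloor J/2\rfloor$. For $i\le l$, write
\[
f_{q_{2i}}\{x(t_{2i})\}=f_{q_{2i}}\{x(t_{2i-1})\}+r_i(x),\qquad |r_i|\le C\Delta_i,\quad\Delta_i=t_{2i}-t_{2i-1},
\]
and expand the product $f_{\bq,t}$. A term with at most $l/2$ remainders omits at least $l/2\ge J/8$ time points. Writing each of its remainders as a difference, we can apply $(\star)$ to at most $2^l$ products.

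Since $\sum_i\Delta_i\le1$, we have $\sum_{|D|=s}\prod_{i\in D}\Delta_i\le1/s!$, where $D$ ranges over subsets of $\{1,\ldots,l\}$. The terms with more than $l/2$ remainders thus sum to at most $C^J\sum_{s>l/2}1/s!$ in absolute value. Hence
\[
\Big|\int gf_{\bq,t}\,d\nu\Big|\le C^J(e^{-cH}+e^{-cJ\log J}).
\]
This proves the proposition for $\cP_A$. The remaining steps concern $\cP_{AB}$.

\medskip\noindent
\emph{Step 3: the exponent $J^2$.} A measure with few atoms is determined by marginals of logarithmic order \citep{Wigderson2016}. We need an approximate statement of this kind for a set with a small covering number. We obtain it from an auxiliary polynomial with zeros of high order, as in the method of multiplicities \citep{Dvir2013}.

There is a family $\mathcal D$ of $\lfloor e^{J/64}\rfloor$ subsets of $\{1,\ldots,J\}$ such that
\begin{align}\label{eq_code}
|D\setminus D'|\ge J/8\quad\text{for all distinct }D,D'\in\mathcal D.
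\end{align}
To see this, choose the sets independently and uniformly. Then $|D\setminus D'|$ is binomial with mean $J/4$, so each ordered pair fails with probability at most $e^{-J/32}$. There are fewer than $e^{J/32}$ ordered pairs.

Let $\delta=e^{-J/(512d)}$. By the mass bound in Lemma~\ref{lem_sampling}, the set $S\cup S'$ has a $\delta$-net $\mathcal N$ in the supremum norm with $|\mathcal N|\le C\delta^{-2d}=Ce^{J/256}$. Choose an absolute constant $c_2>0$ such that $\sum_{i\le c_2J}\binom Ji\le(e/c_2)^{c_2J}\le e^{J/256}$. Put $y_j(x)=f_{q_j}\{x(t_j)\}$, and consider multilinear polynomials
\[
G(y)=\sum_{D\in\mathcal D}a_D\prod_{j\in D}y_j.
\]
We require all partial derivatives of $G$ of order at most $c_2J$ to vanish at $y(x)$ for every $x\in\mathcal N$. These are at most $Ce^{J/128}$ homogeneous linear conditions, which is fewer than $|\mathcal D|$ for $J\ge J_0$. So there is a solution with $\max_D|a_D|=a_{D_0}=1$ for some $D_0$.

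At the points $y(x)$, all partial derivatives of $G$ are bounded by $C^J$. Taylor expansion around a nearest net point has at most $2^J$ terms, each of order greater than $c_2J$. Hence
\[
|G\{y(x)\}|\le C^J\delta^{c_2J}\le C^Je^{-cJ^2},\qquad x\in S\cup S'.
\]
On the other hand,
\[
f_{\bq,t}(x)=G\{y(x)\}\prod_{j\notin D_0}y_j(x)-\sum_{D\ne D_0}a_D\prod_{j\in D}y_j(x)\prod_{j\notin D_0}y_j(x).
\]
The term indexed by $D$ uses each time point at most twice and omits those in $D_0\setminus D$. By \eqref{eq_code}, it is covered by $(\star)$. Therefore
\[
\Big|\int gf_{\bq,t}\,d\nu\Big|\le C^J(e^{-cH}+e^{-cJ^2}).
\]
This proves the proposition when $J\ge\log L$, because then $\Lambda\le2J^2$.

\medskip\noindent
\emph{Step 4: the exponent $J\log L$.} Let $J<\log L$, so that $V\le2J\log L$, and put $K=\lceil L^{1/4}\rceil$. Consider a polynomial $F$ in at most $J$ point evaluations, with degree at most $C\sqrt L$ and weight at most $e^{C\sqrt L}$. It satisfies $\|F\|_*\le\exp(C\sqrt L\log L)$. Since $C_0^J\le L^C$, inequality \eqref{eq_cost} gives
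\begin{align}\label{eq_cheap}
\Big|\int F\,d\nu\Big|\le Ce^{-L/64}.
\end{align}

We first show that $S$ and $S'$ lie close to a common graph over $u(x)$. Fix $s\in[0,1]$. By Lemma~\ref{lem_sampling}, the map $u(x)\mapsto x(s)$ is well defined and $2$-Lipschitz on $u(S)$. Extend it to a $2$-Lipschitz function $G_s:[-B,B]^m\to[-B,B]$, and put
\[
e_s(x)=|x(s)-G_s\{u(x)\}|.
\]
This is a $3$-Lipschitz function of $m+1$ point evaluations, and it vanishes on $S$. Bernstein approximation and \eqref{eq_cheap} give $\int e_s\,dP'_X=|\int e_s\,d\nu|\le CK^{-1/2}$.

If $e_s(x')=a>0$ at some $x'\in S'$, then $e_s\ge a/2$ on the supremum-norm ball of radius $a/6$ about $x'$. That ball has $P'_X$-mass at least $ca^{2d}$, so $a^{2d+1}\le CK^{-1/2}$. Consequently, uniformly in $s$,
\begin{align}\label{eq_graph}
e_s\le CL^{-c}\quad\text{on }S\cup S'.
\end{align}

Note that $J\log L\le(\log L)^2\le C\sqrt L$. By \eqref{eq_triv}, we may therefore assume $|\bq|\le\sqrt L$. Let $b_j$ be the Bernstein polynomial of $f_{q_j}\circ G_{t_j}$, of degree $K$ in each variable. By \eqref{eq_graph},
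\[
f_{q_j}\{x(t_j)\}=b_j\{u(x)\}+r_j(x),\qquad |r_j|\le CL^{-c}\ \text{ on }S\cup S'.
\]
Expand $f_{\bq,t}$ accordingly. The terms with more than $J/2$ remainders contribute at most $C^JL^{-cJ}$.

In each of the other terms, replace $g$ by $p_k\{u(x)\}$ with $k=\lceil\sqrt L\,\rceil$. The total cost is at most $C^Je^{-c\sqrt L}$. Each resulting integrand is a polynomial in at most $J/2+m\le J$ evaluations. Its degree is at most $|\bq|+JmK+k\le C\sqrt L$, and its weight is at most $C^{JK+k+1}\le e^{C\sqrt L}$. So \eqref{eq_cheap} applies. There are at most $2^J$ terms, and altogether $|\int gf_{\bq,t}\,d\nu|\le C^Je^{-cJ\log L}$.
\end{proof}

\subsection{Completion of the Proof}

Lemma~\ref{lem_locate} gives
\begin{align}\label{eq_b1}
E_n\cE_P(\hat h_1)\le Ce^{-cn_\ell}+Ce^{-cJ}.
\end{align}
By the definition of $\hat\lambda$, we have $\|\alpha(\hat\lambda-\lambda_P)\|_{(-1)}\le2\|\hat\alpha^Y-\alpha(\lambda_P)\|_{(-1)}+n^{-1/2}$. Then \eqref{eq_excess}, Lemma~\ref{lem_moment} and Jensen's inequality give
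\begin{align}\label{eq_b2}
E_n\cE_P(\hat h_2)\le C^Jn_\ell^{-1/32}.
\end{align}

For $\hat h_3$, intersect the event of Lemma~\ref{lem_locate} with $\{\|\hat\alpha-\alpha(P_X)\|_{(-1)}\le n^{-1/4}\}$. The latter fails with probability at most $C^Jn^{-1/2}$. On the intersection the true law is compatible, so $\nu=P_X-\hat P_X$ satisfies $\|\alpha(\nu)\|_{(-1)}\le3n^{-1/4}$. By Lemma~\ref{lem_moment}, Proposition~\ref{prop} applies. Since $\hat h_3=\sign\cK(\beta g\hat P_X)$, we get
\[
\cE_P(\hat h_3)\le E_0|\cK(g\nu)|\le C^JN(g\nu)^{1/2}\le C^Je^{-cV}.
\]
As $V\le2L$, it follows that
\begin{align}\label{eq_b3}
E_n\cE_P(\hat h_3)\le Ce^{-cn_\ell}+C^Je^{-cV}.
\end{align}

Take $C_*$ so large that the factor $C^J$ in \eqref{eq_b2} or \eqref{eq_b3} costs at most half of the exponent whenever that classifier is selected. The selected classifier then has expected excess risk at most $Ce^{-cn_\ell}+C\exp\{-c\max(J,\log n_\ell,V)\}\le Ce^{-c\Psi}$. \qed

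\section{Proof of Theorem~\ref{theo_lower}}\label{sc_B}

\subsection{Common Setup}

\paragraph{Two-point bound.} Suppose that $P^\pm\in\cP$ satisfy $\lambda_{P^\pm}=\lambda_0\pm\mu$. Where $|\cK\mu|>|\cK\lambda_0|$, the two Bayes classifiers disagree. By \eqref{eq_excess}, every classifier satisfies
\[
\cE_{P^+}(h)+\cE_{P^-}(h)\ge\Delta:=E_0(|\cK\mu|-|\cK\lambda_0|)_+.
\]
If $\mathrm{TV}$ is the total variation distance between the two laws of the training data, it follows that
\begin{align}\label{eq_two}
\cE^*(\cP)\ge(1-\mathrm{TV})\Delta/2.
\end{align}
We will mostly take $P_X^\pm=P_0\pm\nu$ and $Y=g(X)$, so that $\lambda_0=gP_0$ and $\mu=g\nu$. In that case
\begin{align}\label{eq_tv}
\mathrm{TV}\le n_\ell\|\nu\|+nE_0|\cK\nu|.
\end{align}

\paragraph{The curves.} Choose linearly independent smooth functions $x_0$ and $x_1$ supported in $(0,1/4)$, with $|x_0|\le1$. Let $\Gamma$ be a smooth embedding of $\mathbb R/8\mathbb Z$ in their span, with $\Gamma(\theta)=\theta x_0$ for $|\theta|\le2$. Let $\Xi$ be a smooth embedding of the $(d-1)$-dimensional flat torus in a finite-dimensional space of smooth functions supported in $(1/4,1/2)$, with $\Xi=0$ if $d=1$. After rescaling, both maps take values in $\cX$. We use curves
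\[
X=\Gamma(\theta)+\Xi(\xi)+w,\qquad g(X)=\sign\theta,
\]
where $w\in\cX$ is supported in $(1/2,1)$. The variable $\xi$ is uniform and independent of $(\theta,w)$. The variable $\theta$ lies in $I=[-2,-1]\cup[1,2]$ and has density at least $1/8$ there. Under $P_0$ it is uniform, with density $1/4$.

Suppose that $w=w(\theta)$ is smooth on $\mathbb R/8\mathbb Z$, with first and second derivatives in $\theta$ of supremum norm at most one. The three summands have disjoint supports. Thus $(\theta,\xi)\mapsto X$ embeds a $d$-dimensional torus in $\cX$, and its $\mathcal L^2$ bi-Lipschitz constants and its first two derivatives are bounded in terms of $B$ and $d$ alone. Taylor's formula gives (B1) for small $\tau$. Condition (A1) holds for $\gamma\le2\|x_0\|_\infty$, and (A2) and (B2) then hold for small $\kappa$. Assumption A also holds, for small $\kappa$, if $w$ is instead random with $\|w\|_\infty\le\rho/4$. These requirements specify the thresholds in the definition of nonrestrictive parameters.

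\paragraph{The likelihood.} Put $R=\sum_jx_0(T_j)\tilde X_j$ and $v=\sum_jx_0(T_j)^2\le J$. The likelihood ratio of a curve is a product of three factors, one for each summand. Under $E_0$ and given the design, they are independent and have mean one. The factor due to $\Xi$ is positive and common to all our measures, so it drops out of $\Delta$ and $E_0|\cK\nu|$. We denote the other two by $\ell_\theta$ and $\ell'_w$. We have
\[
\ell_\theta=e^{\theta R-\theta^2v/2}=\sum_{r\ge0}\theta^rR_r,\qquad R_r=\frac{v^{r/2}}{\sqrt{r!}}\,\phi_r(R/\sqrt v),
\]
with $R_0=1$ and $R_r=0$ for $r\ge1$ when $v=0$.

Set $k=\lceil C_1(J+H)\rceil$ for a large absolute constant $C_1$. Since $1+y/\log(2+y)\ge c\sqrt{2+y}$ for $y\ge0$, we have $k/(4eJ)\ge2\sqrt{2+L/J}$. By orthogonality, for $|\theta|\le2$ and every design,
\begin{align}\label{eq_tail}
E_0\Big\{\Big(\sum_{r\ge k}\theta^rR_r\Big)^2\,\Big|\,T\Big\}\le\sum_{r\ge k}\frac{(4J)^r}{r!}\le2\Big(\frac{4eJ}{k}\Big)^k\le2e^{-C_1L/2}\le\frac1{(4n)^2}.
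\end{align}

\subsection{The Term $n_\ell$}\label{sc_B2}

Take $w=0$ and $P^\pm_X=P_0$. Let $Y=1$ under $P^+$ and $Y=\sign\theta$ under $P^-$. The training samples can be coupled to agree whenever all labeled curves have $\theta>0$, so $1-\mathrm{TV}\ge2^{-n_\ell}$. Here $\lambda_0$ and $\mu$ are the restrictions of $P_0$ to $\{\theta>0\}$ and $\{\theta<0\}$. Given $\theta$ and the design, $R\sim N(\theta v,v)$. With $\Phi$ the standard normal distribution function,
\[
\Delta\ge E_0[(\cK\mu-\cK\lambda_0)\ind\{R<0\}]\ge E\{\Phi(\sqrt v)-1/2\}\ge c
\]
for $J\ge J_0$, under either design. By \eqref{eq_two}, $\cE^*(\cP)\ge e^{-Cn_\ell}$.

\subsection{The Term $J+\log n_\ell+H$}\label{sc_B3}

Take $w=0$. Let
\[
Q_k(s)=\frac1{3^kk!}\frac{d^k}{ds^k}\{(s-1)(4-s)\}^k.
\]
Up to sign, this is the Legendre polynomial of $[1,4]$. So $|Q_k|\le1$ on that interval, and $Q_k$ is orthogonal to polynomials of lower degree. Let $\nu$ have density $\delta\sign(\theta)Q_k(\theta^2)$ on $I$, where $\delta=1/(8n_\ell)$. Then $P_0\pm\nu$ have densities at least $1/8$, and $\|\nu\|\le1/(4n_\ell)$.

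The measure $\nu$ annihilates $\theta^r$ for all $r<k$, by symmetry for even $r$ and by orthogonality for odd $r$. Hence \eqref{eq_tail} gives $E_0|\cK\nu|\le1/(4n)$, and \eqref{eq_tv} gives $\mathrm{TV}\le1/2$.

At $R=0$ we have $\cK\lambda_0=0$ by symmetry. Integrating by parts $k$ times, we find that at $R=0$
\begin{align*}
\cK\mu&=\delta\int_1^4s^{-1/2}e^{-sv/2}Q_k(s)\,ds\\
&=\frac{\delta}{3^kk!}\int_1^4(-1)^k\frac{d^k}{ds^k}\big(s^{-1/2}e^{-sv/2}\big)\{(s-1)(4-s)\}^k\,ds.
\end{align*}
All terms in the Leibniz expansion of the signed derivative are nonnegative. The term in which only $s^{-1/2}$ is differentiated is at least $k!\,8^{-k}e^{-2J}/2$. Also, $(s-1)(4-s)\ge2$ on $[2,3]$. Thus $\cK\mu\ge a:=\delta\,12^{-k}e^{-2J}/2$ at $R=0$.

On $|R|\le1$, both $\cK\mu$ and $\cK\lambda_0$ are Lipschitz in $R$ with constant $2e^2<15$. So $|\cK\mu|-|\cK\lambda_0|\ge a/2$ when $|R|\le a/60$. Under pure noise, $R\sim N(0,v)$ given the design, with $v\le J$. Therefore
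\begin{align}\label{eq_slab}
\Delta\ge ca^2/\sqrt J,
\end{align}
and $\cE^*(\cP)\ge\exp\{-C(J+\log n_\ell+H)\}$. Together with Section~\ref{sc_B2}, this proves the theorem for the fixed design. The remaining two constructions concern the random design.

\subsection{The Cap $J\log J$ for $\cP_A$}

Let $\chi:\mathbb R\to[0,1]$ be smooth, compactly supported in $(0,1)$, and equal to one on $[1/4,3/4]$. Divide $(1/2,1)$ into $J$ equal cells. For $\sigma\in\{-1,1\}^J$, put
\[
\varphi_\sigma(t)=\sum_{i=1}^J\sigma_i\,\chi\{2J(t-1/2)-i+1\},\qquad\Pi(\sigma)=\prod_{i=1}^J\sigma_i.
\]
For uniform $\sigma$ and $0\le b\le1$, let $M_b=E_\sigma\{\Pi(\sigma)\ell'_{b\varphi_\sigma}\}$. We use two facts about $M_b$.

First, if $v>0$, then some design point lies in $(0,1/4)$, so some cell is empty. Averaging over the sign of that cell gives
\begin{align}\label{eq_empty}
M_b=0\quad\text{whenever }v>0.
\end{align}
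Second, let $\Omega$ be the event that the middle half of every cell contains a design point. It has probability $J!(4J)^{-J}\ge(4e)^{-J}$. On $\Omega$ we have $v=0$ and
\begin{align}\label{eq_full}
M_b=\prod_{j=1}^Je^{-b^2/2}\sinh(b\tilde X_j),\qquad E_0(|M_b|\mid T)=\{2\Phi(b)-1\}^J\ge(b/2)^J.
\end{align}

Under $P_0$, let $w=a\varphi_\sigma$ with $\sigma$ uniform and independent of $\theta$. Here $a=cJ^{-2}\le1$ is so small that $w\in\cX$ and $a\le\rho/4$. Take $\nu=\delta g\Pi P_0$ with $\delta=1/(4n_\ell)$. Then $\cK\nu=\delta E_\theta\{\sign(\theta)\ell_\theta\}M_a$. The expectation vanishes if $v=0$, and $M_a$ vanishes if $v>0$. So the unlabeled data have exactly the same law under both hypotheses, and $\mathrm{TV}\le1/4$.

On $\Omega$, we have $\cK\lambda_0=0$ and $\cK\mu=\delta M_a$. By \eqref{eq_full}, $\Delta\ge\delta\{a/(8e)\}^J$. Hence
\[
\cE^*(\cP_A)\ge\exp\{-C(\log n_\ell+J\log J)\}.
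\]

\subsection{The Cap $J^2+J\log L$ for $\cP_{AB}$}

We now make the signs a rapidly varying function of $\theta$, so that the curves lie on a manifold. List the sign vectors as $\sigma^{(0)},\ldots,\sigma^{(2^J-1)}$. For real $U$, write $2^J(U\bmod1)=i+y$ with $i$ an integer and $0\le y<1$, and put $\sigma(U)=\sigma^{(i)}$ and $y(U)=y$. Define
\[
w(\theta)=a\,\chi\{y(U)\}\,\varphi_{\sigma(U)},\qquad U=k(|\theta|-1),\quad\theta\in I,
\]
and $w(\theta)=0$ off $I$. This map is smooth, because $\chi$ vanishes near $0$ and $1$. For $a=c(k2^J)^{-2}\le1$ with $c$ small, it takes values in $\cX$ and its first two derivatives in $\theta$ are bounded by one.

Now let $U$ be a sum of $k$ independent uniform variables on $[0,1]$. Its density is at most one. Its characteristic function has a zero of order $k$ at each nonzero multiple of $2\pi$. For $r<k$, the signed measure $E(U^r;\,U\bmod1\in\cdot\,)$ therefore has no nonconstant Fourier modes. So, for every bounded measurable $\psi$ of period one,
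\begin{align}\label{eq_spline}
E\{U^r\psi(U)\}=E(U^r)\int_0^1\psi,\qquad0\le r<k.
\end{align}
This is the polynomial reproduction property of B-splines \citep{Strang1973}. In particular, $\sigma(U)$ and $y(U)$ are independent and uniform.

Let $\zeta$ be a uniform sign independent of $U$, and let $\delta=1/(4kn_\ell)$. Define $\nu$ on $I$ by
\[
\int F\,d\nu=\delta\,E\big[\zeta\,\Pi\{\sigma(U)\}F(\theta)\big],\qquad\theta=\zeta(1+U/k).
\]
It has total mass zero, norm at most $\delta$, and density bounded by $\delta k/2\le1/8$. So $P_0\pm\nu$ define laws in $\cP_{AB}$.

In $\cK\nu=\delta E[\zeta\,\Pi\{\sigma(U)\}\ell_\theta\ell'_{w(\theta)}]$, truncate the series for $\ell_\theta$ to $r<k$. By \eqref{eq_tail} and the conditional independence of the two likelihood factors, the error has $E_0$-mean absolute value at most $1/(4n)$. By \eqref{eq_spline}, the truncated expression equals
\[
\delta\Big\{\sum_{r<k}E(\zeta\theta^r)R_r\Big\}\int_0^1M_{a\chi(y)}\,dy.
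\]
If $v=0$, the sum equals $E\zeta=0$. If $v>0$, the integral vanishes by \eqref{eq_empty}. Hence $E_0|\cK\nu|\le1/(4n)$ and $\mathrm{TV}\le1/2$.

On $\Omega$, we have $\cK\lambda_0=0$ because $w$ is even in $\theta$, while $\cK\mu=\delta\int_0^1M_{a\chi(y)}\,dy$. By \eqref{eq_full}, the sign of $M_b$ is the same for all $b>0$. So $|\cK\mu|\ge\delta|M_a|/2$ on $\Omega$, and $\Delta\ge(\delta/2)\{a/(8e)\}^J$. Since $k\le CJL$, we have $\log(1/a)\le C(J+\log L)$. Therefore
\[
\cE^*(\cP_{AB})\ge\exp\{-C(\log n_\ell+J^2+J\log L)\}.
\]
Taking the largest of the applicable lower bounds proves the theorem. \qed

\section{Proof of Theorem~\ref{theo_relax}}\label{sc_C}

\paragraph{Part (i).} We may assume that $\eta$ is below a small constant, since otherwise the bound is trivial. Let the data follow a law $Q$ within distance $\eta$ of $P\in\cP$. Then $|\cE_Q(h)-\cE_P(h)|\le2\eta$ for all $h$. The mean of each $\hat s_u$ moves by at most $C\eta\le\beta_0\kappa/8$, so the conclusions of Lemma~\ref{lem_locate} about $P$ still hold. Thus \eqref{eq_b1} holds for $Q$ with an added $2\eta$. The bound \eqref{eq_b2} holds for every law.

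Redefine $\hat h_3$ by minimizing $\|\alpha(Q'_X)-\hat\alpha\|_{(-1)}$ over pairs $(P',Q')$, where $P'\in\cP$ is compatible and $Q'$ is within distance $\eta$ of $P'$. As before, output the Bayes classifier of the selected $P'$. On the event used for \eqref{eq_b3}, with $\hat\alpha$ now centered at $\alpha(Q_X)$, we have
\[
\nu=P_X-P'_X=\nu_0+\nu_1,\qquad N(\nu_0)\le C_0^Je^{-L/32},\quad\|\nu_1\|\le4\eta,
\]
where $\nu_0=Q_X-Q'_X$.

The proof of Proposition~\ref{prop} uses its hypothesis on $N(\nu)$ only through \eqref{eq_cost}, and only for polynomials bounded by $C^J$ on $\cX$. Each such use now gains a term $C^J\eta$. Hence $e^{-cH}$ becomes $e^{-cH}+\eta^{1/2}$ in Steps 1 to 3. In Step 4, the Bernstein polynomial of $e_s$ is bounded by $2B$, so the right side of \eqref{eq_graph} becomes $C(L^{-c}+\eta^c)$. The terms with more than $J/2$ remainders then contribute at most $C^J(L^{-cJ}+\eta^c)$, and the other terms gain at most $C^J\eta$.

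Thus \eqref{eq_b3} holds for $Q$ with $V$ replaced by $\min\{V,\log(1/\eta)\}$. Making the same replacement in the selection rule of Section~\ref{sc_class} proves the claim.

\paragraph{Part (ii).} The bounds \eqref{eq_b1} and \eqref{eq_b2} remain valid under the weakened assumption. They give the upper bound, using the selection rule with $V=0$. The lower bound $e^{-Cn_\ell}$ of Section~\ref{sc_B2} also remains valid.

For the other lower bound, take $w=0$, $P_X^\pm=P_0$ and
\[
E(Y\mid X)=\frac{1+\beta_0}{2}\,g(X)\pm\delta,\qquad\delta=\frac{1-\beta_0}{2n_\ell}.
\]
The unlabeled data have the same law under both hypotheses, and $\mathrm{TV}\le n_\ell\delta\le1/2$. Here $\mu=\delta P_0$. At $R=0$ we have $\cK\lambda_0=0$ and $\cK\mu\ge\delta e^{-2J}$. So \eqref{eq_slab} holds with $a=\delta e^{-2J}$, and \eqref{eq_two} gives the lower bound $\exp\{-C(J+\log n_\ell)\}$. \qed

\begin{thebibliography}{99}
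\bibitem[Aragam and Tai(2023)]{Aragam2023} Aragam, B. and Tai, W. M. (2023). Tight bounds on the hardness of learning simple nonparametric mixtures. \emph{Conference on Learning Theory}. arXiv:2203.15150.

\bibitem[Baraniuk and Wakin(2009)]{Baraniuk2009} Baraniuk, R. G. and Wakin, M. B. (2009). Random projections of smooth manifolds. \emph{Foundations of Computational Mathematics} 9, 51--77.

\bibitem[Castelli and Cover(1995)]{Castelli1995} Castelli, V. and Cover, T. M. (1995). On the exponential value of labeled samples. \emph{Pattern Recognition Letters} 16, 105--111.

\bibitem[Chen and M\"uller(2012)]{Chen2012} Chen, D. and M\"uller, H.-G. (2012). Nonlinear manifold representations for functional data. \emph{Annals of Statistics} 40, 1--29.

\bibitem[Dan et al.(2018)]{Dan2018} Dan, C., Leqi, L., Aragam, B., Ravikumar, P. and Xing, E. P. (2018). Sample complexity of nonparametric semi-supervised learning. arXiv:1809.03073.

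\bibitem[Dvir et al.(2013)]{Dvir2013} Dvir, Z., Kopparty, S., Saraf, S. and Sudan, M. (2013). Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. \emph{SIAM Journal on Computing} 42, 2305--2328.

\bibitem[Federer(1959)]{Federer1959} Federer, H. (1959). Curvature measures. \emph{Transactions of the American Mathematical Society} 93, 418--491.

\bibitem[G\"opfert et al.(2019)]{Gopfert2019} G\"opfert, C., Ben-David, S., Bousquet, O., Gelly, S., Tolstikhin, I. and Urner, R. (2019). When can unlabeled data improve the learning rate? arXiv:1905.11866.

\bibitem[James and Hastie(2001)]{James2001} James, G. M. and Hastie, T. J. (2001). Functional linear discriminant analysis for irregularly sampled curves. \emph{Journal of the Royal Statistical Society, Series B} 63, 533--550.

\bibitem[Kawano and Konishi(2011)]{Kawano2011} Kawano, S. and Konishi, S. (2011). Semi-supervised logistic discrimination for functional data. arXiv:1102.4399.

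\bibitem[Lepski et al.(1999)]{Lepski1999} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

\bibitem[Loustau and Marteau(2015)]{Loustau2015} Loustau, S. and Marteau, C. (2015). Minimax fast rates for discriminant analysis with errors in variables. \emph{Bernoulli} 21, 176--208.

\bibitem[Rigollet(2007)]{Rigollet2007} Rigollet, P. (2007). Generalization error bounds in semi-supervised classification under the cluster assumption. \emph{Journal of Machine Learning Research} 8, 1369--1392.

\bibitem[Singh et al.(2008)]{Singh2008} Singh, A., Nowak, R. and Zhu, X. (2008). Unlabeled data: Now it helps, now it doesn't. \emph{Advances in Neural Information Processing Systems} 21.

\bibitem[Strang and Fix(1973)]{Strang1973} Strang, G. and Fix, G. (1973). A Fourier analysis of the finite element variational method. In \emph{Constructive Aspects of Functional Analysis}, 793--840.

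\bibitem[Tan et al.(2026)]{TJZ2026} Tan, R., Jian, M. and Zang, Y. (2026). Semi-supervised classification for noisy functional data with application to astronomical spectra. arXiv:2603.29215.

\bibitem[Tan and Zang(2026)]{TZ2026} Tan, R. and Zang, Y. (2026). High-dimensional semi-supervised classification via the Fermat distance. arXiv:2604.23573.

\bibitem[Wang et al.(2026)]{Wang2026} Wang, S., Tian, Y. and Cao, G. (2026). Minimax-optimal transformer classification for functional data with a dense-sparse phase transition. arXiv:2612.09337.

\bibitem[Wigderson and Yehudayoff(2016)]{Wigderson2016} Wigderson, A. and Yehudayoff, A. (2016). Population recovery and partial identification. \emph{Machine Learning} 102, 29--56.

\bibitem[Wu and Yang(2020)]{Wu2020} Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48, 1981--2007.

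\bibitem[Yao et al.(2005)]{Yao2005} Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \emph{Journal of the American Statistical Association} 100, 577--590.
\end{thebibliography}

\end{document}
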